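\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{step}{Step}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Ell}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Generalized family-wise error control in experiments with fixed blocks:
Anderson inequalities for order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the blocks of an experiment are fixed rather than sampled, the usual
covariance estimator is too large. By Anderson's inequality, this is harmless
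for the family-wise error rate of two-sided tests. We show that it is not
harmless for the generalized family-wise error rate, and we determine the loss.
Consider empirical likelihood tests of linear hypotheses of bounded rank,
calibrated by Gaussian simulation or the bootstrap so that $v$ or more errors
have nominal probability $\alpha$. Let the blocks be independent with bounded
fourth moments, and let their number grow. Over all such experiments and all
finite families of hypotheses, the supremum of the limiting probability of $k$
or more errors equals $\alpha$ if $k\ge 2v-1$. If $v\le k\le 2v-2$, it exceeds
$\alpha$ and has exact order $\alpha\{\log(1/\alpha)\}^{(2v-1-k)/2}$ as
$\alpha\to0$. The upper bound comes from a dimension-free Gaussian inequality
for order statistics of convex functions. The lower bound arises in randomized
complete block designs. We also characterize the weighted averages of the $k$
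largest root statistics that give an asymptotically valid cutoff. Their median
is one such average.
\end{abstract}

\noindent\textbf{Keywords:} Anderson's inequality; Block design; Empirical
likelihood; Generalized family-wise error rate; Randomization inference.

\noindent\textbf{AMS classification:} 62J15; 62K10; 62G09; 60E15; 60G15.

\section{Introduction}
An experiment with many treatment comparisons can often tolerate a few false
rejections. The generalized family-wise error rate (gFWER) is the probability
of $v$ or more of them, and $v=1$ gives the family-wise error rate (FWER).
\citet{LR05} control the gFWER from marginal $p$-values. \citet{DLP04} and
\citet{RW07} use the dependence between the tests, taking as the cutoff an
estimated quantile of the $v$th largest statistic. \citet{KMP23} developed this
approach for empirical likelihood in general block designs. Their asymptotic
Monte Carlo (AMC) and nonparametric bootstrap (NB) procedures control the gFWER
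asymptotically when the blocks are a random sample from a population.

Blocks are often chosen rather than sampled. The natural target is then the
average treatment effect over the blocks in the experiment, and randomization
may be the only source of probability \citep{Ney35}. Differences between the
block means enter the covariance estimate although they contribute nothing to
the sampling variance. The estimate is therefore too large in the positive
semidefinite order, and the bootstrap shares this bias \citep{LS95,LD17}. The
standard justification for using it is the inequality of \citet{And55}:
enlarging a Gaussian covariance matrix cannot increase the probability of a
symmetric convex set. \citet{CF22} build on this a general theory of
finite-population inference for symmetric quasi-convex statistics. That class
contains the largest of several chi-square statistics, and so covers the FWER.
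It does not in general contain the second largest. To our knowledge, it has not
been determined whether procedures based on the joint distribution control the
gFWER in this setting, or by how much they can fail.

This article answers both questions. We consider independent blocks with
bounded fourth moments, and let their number grow with the treatments and the
linear hypotheses fixed. Run AMC or NB with index $v$ and level $\alpha$. Let
$\Lambda_{v,k}(\alpha)$ be the supremum of the limiting probability of $k$ or
more errors, taken over all such experiments and all finite families of
hypotheses of rank at most $q$. We prove that, for $0<\alpha\le1/2$,
\begin{equation}\label{eq:main}
\Lambda_{v,k}(\alpha)=\alpha\quad(k\ge2v-1),\qquad
\Lambda_{v,k}(\alpha)\asymp\alpha\{\log(1/\alpha)\}^{(2v-1-k)/2}
\quad(v\le k\le2v-2),
\end{equation}
with constants that depend only on $v$ and $q$. Thus an overestimated
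covariance matrix can make the procedures anticonservative for every $v\ge2$.
The loss is at most a power of $\log(1/\alpha)$, however many hypotheses are
tested, and it disappears exactly when the number of tolerated errors is
doubled from $v-1$ to $2v-2$. For complete blocks, failure at small levels is
possible for every family of pairwise nonproportional contrasts, and for every
cutoff that is consistent under Gaussian random sampling. We also give a
necessary and sufficient condition for a weighted average of the $k$ largest
root statistics to yield a valid cutoff. This repairs AMC and NB at essentially
no computational cost.

The results rest on two Gaussian inequalities that do not involve empirical
likelihood. The first adapts Anderson's midpoint argument. The second gives the
logarithmic bound in \eqref{eq:main} and is the main technical contribution. It
requires a relative anticoncentration bound in the tail of an order statistic,
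whereas the dimension-free bound of \citet{Koz21} controls absolute
probabilities. We obtain it from the drift of \citet{Fol85}, following the
method of \citet{Leh13} in which several drifts share one Brownian motion. Our
extrapolation step is an entropy counterpart of an inequality of \citet{Bor08}.
The matching examples use a point configuration of \citet{Gal56}. For a single
treatment effect, \citet{SDT26} and \citet{CKW26} exhibit anticonservative
design-based inference in small samples or in the presence of dominant units.
The failure studied here persists in the Gaussian limit.

Section~\ref{sec:prelim} describes the model and the procedures.
Section~\ref{sec:theory} derives the limiting error rate and states the two
inequalities. Section~\ref{sec:proc} contains \eqref{eq:main} and the valid
calibrations, and Section~\ref{sec:disc} discusses limitations. All proofs are
in the Appendix.

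\section{Preliminaries}\label{sec:prelim}
\subsection{Designs with fixed blocks}
There are $p$ treatments and $n$ blocks. Block $i$ has a response vector
$X_i\in\R^p$ and an incidence vector $c_i\in\{0,1\}^p$, and $X_{il}$ is
observed if $c_{il}=1$. The pairs $(X_i,c_i)$ are independent. Their
distributions may depend on $i$ and $n$, and $c_i$ may be deterministic. With
$\circ$ denoting the componentwise product, put
\[
g_i(\theta)=(X_i-\theta)\circ c_i .
\]
The target $\theta_0$, which may depend on $n$, solves
$\sum_{i=1}^nE\{g_i(\theta_0)\}=0$.

Two cases are of particular interest. In the \emph{fixed effects model} for
complete blocks, $X_i=\mu_i+e_i$, where the $\mu_i$ are fixed vectors and the
$e_i$ are independent and identically distributed (i.i.d.) with mean zero. Then
$\theta_0=n^{-1}\sum_i\mu_i$. In the \emph{randomization model}, every plot has
a fixed potential response to every treatment. Independently across blocks, a
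set of treatments is drawn, containing treatment $l$ with probability $\pi_l$,
and is allocated to the plots uniformly at random. Again
$\theta_0=n^{-1}\sum_i\mu_i$, where $\mu_i$ now lists the average potential
responses in block $i$.

\subsection{Empirical likelihood statistics}
Following \citet{Owe01} and \citet{KMP23}, define
\[
l_n(\theta)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\
\sum_{i=1}^nw_ig_i(\theta)=0\Big\},
\]
with $\inf\emptyset=\infty$. The comparisons of interest are $J_j\theta$,
$j=1,\dots,m$, where $J_j$ is a $q_j\times p$ matrix of rank $q_j\ge1$. The
statistic for the hypothesis $J_j\theta=b$ is
\[
T_{nj}(b)=\inf\{l_n(\theta):J_j\theta=b\},
\]
and we write $T_{nj}=T_{nj}(J_j\theta_0)$. Let $\widehat\theta$ be the vector
of observed treatment means, and put
\[
S_n(\theta)=\frac1n\sum_{i=1}^ng_i(\theta)g_i(\theta)^\top,\qquad
\Pi_n=\diag\Big(\frac1n\sum_{i=1}^nc_i\Big).
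\]
For positive definite $S$ and positive diagonal $\Pi$, define
\[
A_j(S,\Pi)=\Pi^{-1}J_j^\top\big(J_j\Pi^{-1}S\Pi^{-1}J_j^\top\big)^{-1}J_j\Pi^{-1}.
\]

\subsection{Multiple testing}\label{sec:mt}
We express cutoffs on the square root scale. A cutoff $\widehat t_n$ gives the
confidence sets $\{b:T_{nj}(b)^{1/2}\le\widehat t_n\}$, and
\[
N_n=\#\{j:T_{nj}^{1/2}>\widehat t_n\}
\]
is the number of sets that miss their targets. The corresponding tests make at
most $N_n$ false rejections, and exactly $N_n$ when all null hypotheses are
true. An upper bound on $P(N_n\ge k)$ therefore gives strong control, and a
lower bound gives a failure under the complete null hypothesis.

Both procedures of \citet{KMP23} generate a reference vector
$(T_{n1}^*,\dots,T_{nm}^*)$. AMC draws $U^*\sim N(0,S_n(\widehat\theta))$ and
sets $T_{nj}^*=U^{*\top}A_j(S_n(\widehat\theta),\Pi_n)U^*$. NB resamples $n$
blocks with replacement and recomputes the $j$th statistic at
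$b=J_j\widehat\theta$. Write $T^*_{n(1)}\ge\dots\ge T^*_{n(m)}$ for the ordered
values. For $k\le m$ and a probability vector
$\omega=(\omega_1,\dots,\omega_k)$, the \emph{cutoff with weights $\omega$} is
the conditional $(1-\alpha)$ quantile of
\begin{equation}\label{eq:ref}
\sum_{i=1}^k\omega_i\,\big(T^*_{n(i)}\big)^{1/2}
\end{equation}
given the data. The usual procedure \emph{with index $v$} is the case
$\omega_v=1$. We ignore the simulation error in computing the quantile.

\section{Asymptotics for multiple testing}\label{sec:theory}
\subsection{The limiting error rate}
Limits are taken as $n\to\infty$ with $p$ and $J_1,\dots,J_m$ fixed. We write
$|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution
function, and $\Pb=1-\Phi$.

\begin{condition}\label{c:mom}
$E(\Pi_n)\to\Pi$, which has positive diagonal entries, and
$n^{-1}\sum_iE|g_i(\theta_0)|^4$ is bounded.
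\end{condition}

\begin{condition}\label{c:cov}
$n^{-1}\sum_i\Var\{g_i(\theta_0)\}\to V$ and
$n^{-1}\sum_iE\{g_i(\theta_0)\}E\{g_i(\theta_0)\}^\top\to\Delta$, where
$S=V+\Delta$ is positive definite.
\end{condition}

Condition~\ref{c:mom} gives each treatment a positive share of the blocks and
supplies a central limit theorem. In Condition~\ref{c:cov}, $V$ is the sampling
covariance and $\Delta$ is the contribution of the fixed block means. The
sampling model of \citet{KMP23} has $\Delta=0$.

Let $Z\sim N(0,V)$ and $W\sim N(0,\Delta)$ be independent, and put $Y=Z+W$.
Define
\begin{equation}\label{eq:f}
f_j(x)=\{x^\top A_j(S,\Pi)x\}^{1/2},
\end{equation}
so that $f_j$ is a seminorm and $f_j(Y)^2\sim\chi^2_{q_j}$. Let $Q_i(x)$ be the
$i$th largest of $f_1(x),\dots,f_m(x)$, and let
$F_\omega=\sum_{i=1}^k\omega_iQ_i$. Denote the $(1-\alpha)$ quantile of
$F_\omega(Y)$ by $t_\omega(\alpha)$, and that of $Q_v(Y)$ by $t_v(\alpha)$.

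\begin{theorem}\label{thm:limit}
Under Conditions~\ref{c:mom} and~\ref{c:cov},
$(T_{nj}^{1/2})_{j\le m}\to(f_j(Z))_{j\le m}$ in distribution. For both AMC and
NB and any $\alpha\in(0,1)$, the cutoff with weights $\omega$ converges in
probability to $t_\omega(\alpha)$, and
\[
P(N_n\ge k)\to P\{Q_k(Z)>t_\omega(\alpha)\}.
\]
\end{theorem}

Theorem~\ref{thm:limit} follows from standard expansions. It shows that the
errors are governed by $Z$, while the cutoff is computed from $Z+W$.

\subsection{Anderson inequalities for order statistics}
In this subsection $f_1,\dots,f_m$ are arbitrary real convex functions on
$\R^p$, with $m\ge k$, and $Q_i$ and $F_\omega$ are defined from them as above.
Put $\Omega_s=\omega_1+\dots+\omega_s$ and $\Omega_0=0$, and consider the
requirement
\begin{equation}\label{eq:weights}
\Omega_s+\Omega_{k-s}\ge1\qquad(s=0,\dots,k).
\end{equation}
It holds whenever $\omega_i=\omega_{k+1-i}$ for all $i$. For $\omega_v=1$, it
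holds if and only if $k\ge2v-1$.

\begin{theorem}\label{thm:exact}
Let the $f_j$ be convex and even, let $Z$ be a centered Gaussian vector, and
let $W$ be any random vector independent of $Z$. If \eqref{eq:weights} holds,
then for every $t$,
\[
P\{Q_k(Z)>t\}\le P\{F_\omega(Z+W)>t\}.
\]
In particular, $P\{Q_{2v-1}(Z)>t\}\le P\{Q_v(Z+W)>t\}$ when $m\ge2v-1$.
\end{theorem}

For nonincreasing weights, $F_\omega$ is convex and the theorem follows from
Anderson's inequality. For other weights, $F_\omega$ need not be quasi-convex.
The next theorem covers the range $v\le k<2v-1$, where the midpoint argument is
not available.

\begin{theorem}\label{thm:log}
Let $1\le v\le k\le2v-1$ and $\delta>0$. There is a constant $C$, depending
only on $v$ and $\delta$, with the following property. Let the $f_j$ be convex,
let $Z$ and $W$ be independent centered Gaussian vectors, and let
$0<\alpha\le1/2$. If
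\begin{equation}\label{eq:hyp}
P\{Q_v(Z+W)>t\}\le\alpha\qquad\text{and}\qquad
\max_{j\le m}P\{f_j(Z+W)>t\}\le\alpha^\delta,
\end{equation}
then
\[
P\{Q_k(Z)>t\}\le C\alpha\{\log(1/\alpha)\}^{(2v-1-k)/2}.
\]
\end{theorem}

\begin{remark}
The constant does not depend on $p$, $m$ or the covariance matrices, and the
$f_j$ need not be even. For the statistics \eqref{eq:f} with bounded ranks, the
second requirement in \eqref{eq:hyp} follows from the first at small levels;
see the proof of Theorem~\ref{thm:sharp}. In general it cannot be dropped. Let
$\xi,\zeta$ be independent standard normal variables, and take $f_j(x)=x_j$,
$Z=(\xi,\xi)$, $W=a(\zeta,-\zeta)$ and $t=0$. Then $P\{Q_2(Z)>0\}=1/2$, while
$P\{Q_2(Z+W)>0\}\to0$ as $a\to\infty$.
\end{remark}

\begin{remark}
The doubling in Theorem~\ref{thm:exact} holds simultaneously over subsets and
thresholds. For any collection of index sets $I_a$, thresholds $t_a$ and
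integers $b_a$, let $n_a(x)=\#\{j\in I_a:f_j(x)>t_a\}$. Convexity gives
$n_a((x+y)/2)\le n_a(x)+n_a(y)$. Under the assumptions of that theorem on
$f_j$, $Z$ and $W$, the same proof yields
\[
P\{n_a(Z)\le2b_a\text{ for all }a\}\ge P\{n_a(Z+W)\le b_a\text{ for all }a\}.
\]
In the Gaussian limit, reference families for post hoc inference \citep{BNR20}
thus remain valid under an overestimated covariance matrix once their error
allowances are doubled.
\end{remark}

\subsection{Illustration for comparisons with a control}\label{sec:ill}
The following experiments supply most of our lower bounds. Take a randomized
complete block design with $p=k+1$ treatments and $p$ plots per block, and
consider the $m=k$ comparisons $\theta_j-\theta_p$. In every block, the
responses of the plots to the control treatment $p$ are the same $p$ numbers,
with mean zero and mean square one. The response to treatment $j\le k$ is
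$\mu_{ij}$ on every plot of block $i$.

Let $\Gamma$ be a positive definite $k\times k$ matrix with equal diagonal
entries. Let $(\mu_{i1},\dots,\mu_{ik})$ cycle through the $2k$ columns of
$\pm(k\Gamma)^{1/2}$, and set it to zero in the blocks left over after the last
full cycle. Conditions~\ref{c:mom} and~\ref{c:cov} hold with $\theta_0=0$,
$V=\diag(0,\dots,0,1)$ and $\Delta=\diag(\Gamma,0)$. The $f_j$ have a common
normalizing factor, which cancels. By Theorem~\ref{thm:limit},
\begin{equation}\label{eq:control}
P(N_n\ge k)\to P(|\xi|>t),
\end{equation}
where $t$ is the $(1-\alpha)$ quantile of the $\omega$-weighted average of the
ordered values of
\begin{equation}\label{eq:controlY}
|\xi+W_1|,\dots,|\xi+W_k|.
\end{equation}
Here $\xi\sim N(0,1)$ is independent of $(W_1,\dots,W_k)\sim N(0,\Gamma)$. For
any positive semidefinite $\Gamma$, this average has a continuous, strictly
increasing distribution function on $(0,\infty)$, so $t$ is continuous in
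$\Gamma$. Replacing $\Gamma$ by $\Gamma+\eta I$ and letting $\eta\downarrow0$,
we may therefore use singular $\Gamma$ when bounding a supremum from below.

For example, take $k=v$, index $v$ and $\Gamma=vI-11^\top$. The variables in
\eqref{eq:controlY} are then independent. The limit in \eqref{eq:control} is
$2\Pb(v^{1/2}z)$, where $\{2\Pb(z)\}^v=\alpha$. At $\alpha=0.05$ it is about
$0.085$, $0.18$ and $0.30$ for $v=2$, $5$ and $10$. For each fixed $\alpha$ we
have $z=O(1/v)$, so the error rate tends to one as $v\to\infty$.

\section{Empirical likelihood-based multiple testing with fixed blocks}
\label{sec:proc}
\subsection{The usual calibration}
Fix $q\ge1$ and $1\le v\le k$. Let $\Lambda_{v,k}(\alpha)$ be the supremum of
$\lim_nP(N_n\ge k)$ for AMC or NB with index $v$ and level $\alpha$. The
supremum is over all $p$, all $m\ge k$, all $J_1,\dots,J_m$ of rank at most
$q$, and all experiments satisfying Conditions~\ref{c:mom} and~\ref{c:cov}.

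\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] If $k\ge2v-1$, then $\Lambda_{v,k}(\alpha)=\alpha$ for every
$\alpha\in(0,1)$.
\item[(b)] If $v\le k\le2v-2$, then $\Lambda_{v,k}(\alpha)>\alpha$ for every
$\alpha\in(0,1)$. Moreover, for a constant $C$ depending only on $v$ and $q$,
\[
C^{-1}\le
\frac{\Lambda_{v,k}(\alpha)}{\alpha\{\log(1/\alpha)\}^{(2v-1-k)/2}}\le C
\qquad(0<\alpha\le1/2).
\]
\end{enumerate}
Both statements remain true if the supremum is restricted to the randomized
experiments of Section~\ref{sec:ill}.
\end{theorem}

The lower bound uses a particular family of contrasts and a particular $S$. One
might hope that a standard family, such as all pairwise comparisons, avoids the
problem, or that a better variance estimator removes it. The next result rules
out both at small levels in the fixed effects model.

\begin{theorem}\label{thm:all}
Consider complete blocks and any positive definite $S$. Let $J_1,\dots,J_m$ be
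nonzero row vectors, no two of them proportional, and let $2\le v\le m$. There
is a constant $b>0$, depending on these quantities, with the following
property. Let $0<\alpha\le1/2$, and let $\widehat t_n$ be any function of the
data that converges in probability to $t_v(\alpha)$ when the $X_i$ are i.i.d.\
$N(0,S)$. Then there is a sequence of fixed effects models with possibly
singular Gaussian errors, satisfying Conditions~\ref{c:mom} and~\ref{c:cov}
with this $S$, for which
\[
\lim_{n\to\infty}P(N_n\ge v)\ge b\,\alpha\{\log(1/\alpha)\}^{1/2}.
\]
\end{theorem}

\subsection{A valid calibration}
We now fix $k$ and ask which weights control the probability of $k$ or more
errors.

\begin{theorem}\label{thm:valid}
Fix $\alpha\in(0,1)$ and a probability vector
$\omega=(\omega_1,\dots,\omega_k)$. For AMC or NB with weights $\omega$, the
following statements are equivalent.
\begin{enumerate}
\item[(a)] The weights satisfy \eqref{eq:weights}.
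\item[(b)] $\lim_nP(N_n\ge k)\le\alpha$ for every family of $m\ge k$ linear
hypotheses and every experiment satisfying Conditions~\ref{c:mom}
and~\ref{c:cov}.
\item[(c)] $\lim_nP(N_n\ge k)\le\alpha$ for every experiment of
Section~\ref{sec:ill}.
\end{enumerate}
\end{theorem}

The usual procedure records the minimum of the $k$ largest reference
statistics. By Theorem~\ref{thm:valid}, the following modification is
asymptotically valid.

\begin{step}
Generate reference vectors by AMC or NB as in Section~\ref{sec:mt}.
\end{step}
\begin{step}
For each vector, record the median of the square roots of its $k$ largest
components. Their mean, or any average \eqref{eq:ref} satisfying
\eqref{eq:weights}, may be used instead.
\end{step}
\begin{step}
Take the $(1-\alpha)$ quantile of the recorded values as the cutoff for
$T_{nj}(b)^{1/2}$.
\end{step}

\begin{remark}
These cutoffs converge to constants, so the smallest of finitely many of them
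is also asymptotically valid. The cutoff of \citet{LR05} may be included in the
minimum, because each marginal test remains conservative. As an example, take
$m=k=2$, $\alpha=0.05$ and two contrasts that are uncorrelated under $S$. The
usual cutoff is $1.22$, whereas validity for all $V$ and $\Delta$ with sum $S$
requires at least $1.96/\sqrt2\approx1.39$. The median rule gives $1.58$, the
Lehmann--Romano rule gives $1.96$, and FWER control requires $2.24$.
\end{remark}

\section{Discussion}\label{sec:disc}
Empirical likelihood enters only through Theorem~\ref{thm:limit}.
Theorems~\ref{thm:exact} and~\ref{thm:log} can be applied whenever the
statistics are asymptotically convex functions of a Gaussian vector whose
covariance matrix is overestimated. This includes Wald statistics with
Neyman's variance estimator. The cutoffs of Theorem~\ref{thm:valid} also
increase with the set of hypotheses, which is the monotonicity used by the
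step-down method of \citet{RW07}.

The results have several limitations. They describe worst cases, and our
examples have sampling covariance matrices of rank one. The excess error in a
given experiment may be small or absent. The Gaussian inequalities are
dimension-free, but Theorem~\ref{thm:limit} keeps $p$ and $m$ fixed, and a
version in which they grow with $n$ would need a high-dimensional Gaussian
approximation. Finally, the constant in Theorem~\ref{thm:log} is too large to
be used for adjusting the level. Its optimal value, and the behavior of
$\Lambda_{v,k}(\alpha)$ when $v\to\infty$ with $k/v$ fixed between one and two,
remain open. The latter regime is relevant to the false discovery proportion.

\begin{thebibliography}{99}
\bibitem[Anderson(1955)]{And55} Anderson, T.W. (1955), `The integral of a
symmetric unimodal function over a symmetric convex set and some probability
inequalities', \emph{Proc. Amer. Math. Soc.}, 6, 170--176.
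\bibitem[Blanchard et~al.(2020)]{BNR20} Blanchard, G., Neuvial, P., and
Roquain, E. (2020), `Post hoc confidence bounds on false positives using
reference families', \emph{Ann. Statist.}, 48, 1281--1303.
\bibitem[Borell(2008)]{Bor08} Borell, C. (2008), `Inequalities of the
Brunn--Minkowski type for Gaussian measures', \emph{Probab. Theory Related
Fields}, 140, 195--205.
\bibitem[Chen et~al.(2026)]{CKW26} Chen, X., Kiesel, J.W., and Woody, J.R.
(2026), `Studentized inference in randomized experiments when a few units
dominate the outcome variation', arXiv:2611.03561.
\bibitem[Cohen and Fogarty(2022)]{CF22} Cohen, P.L., and Fogarty, C.B. (2022),
`Gaussian prepivoting for finite population causal inference', \emph{J. R.
Stat. Soc. Ser. B}, 84, 295--320.
\bibitem[Dudoit et~al.(2004)]{DLP04} Dudoit, S., van der Laan, M.J., and
Pollard, K.S. (2004), `Multiple testing. Part I. Single-step procedures for
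control of general type I error rates', \emph{Stat. Appl. Genet. Mol. Biol.},
3, Article 13.
\bibitem[F\"ollmer(1985)]{Fol85} F\"ollmer, H. (1985), `An entropy approach to
the time reversal of diffusion processes', in \emph{Stochastic Differential
Systems}, Berlin: Springer, pp. 156--163.
\bibitem[Gale(1956)]{Gal56} Gale, D. (1956), `Neighboring vertices on a convex
polyhedron', in \emph{Linear Inequalities and Related Systems}, Princeton:
Princeton University Press, pp. 255--263.
\bibitem[Kim et~al.(2023)]{KMP23} Kim, E., MacEachern, S.N., and Peruggia, M.
(2023), `Empirical likelihood for the analysis of experimental designs',
\emph{J. Nonparametr. Stat.}, 35, 709--732; arXiv:2112.09206.
\bibitem[Kozbur(2021)]{Koz21} Kozbur, D. (2021), `Dimension-free
anticoncentration bounds for Gaussian order statistics with discussion of
applications to multiple testing', arXiv:2107.10766.
\bibitem[Lehec(2013)]{Leh13} Lehec, J. (2013), `Representation formula for the
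entropy and functional inequalities', \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.}, 49, 885--899.
\bibitem[Lehmann and Romano(2005)]{LR05} Lehmann, E.L., and Romano, J.P.
(2005), `Generalizations of the familywise error rate', \emph{Ann. Statist.},
33, 1138--1154.
\bibitem[Li and Ding(2017)]{LD17} Li, X., and Ding, P. (2017), `General forms
of finite population central limit theorems with applications to causal
inference', \emph{J. Amer. Statist. Assoc.}, 112, 1759--1769.
\bibitem[Liu and Singh(1995)]{LS95} Liu, R.Y., and Singh, K. (1995), `Using
i.i.d.\ bootstrap inference for general non-i.i.d.\ models', \emph{J. Statist.
Plann. Inference}, 43, 67--75.
\bibitem[Neyman(1935)]{Ney35} Neyman, J. (1935), `Statistical problems in
agricultural experimentation', \emph{Suppl. J. R. Stat. Soc.}, 2, 107--180.
\bibitem[Owen(2001)]{Owe01} Owen, A.B. (2001), \emph{Empirical Likelihood},
Boca Raton: Chapman \& Hall/CRC.
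\bibitem[Pr\'ekopa(1973)]{Pre73} Pr\'ekopa, A. (1973), `On logarithmic concave
measures and functions', \emph{Acta Sci. Math. (Szeged)}, 34, 335--343.
\bibitem[Romano and Wolf(2007)]{RW07} Romano, J.P., and Wolf, M. (2007),
`Control of generalized error rates in multiple testing', \emph{Ann. Statist.},
35, 1378--1408.
\bibitem[\v{S}id\'ak(1967)]{Sid67} \v{S}id\'ak, Z. (1967), `Rectangular
confidence regions for the means of multivariate normal distributions',
\emph{J. Amer. Statist. Assoc.}, 62, 626--633.
\bibitem[Sudijono et~al.(2026)]{SDT26} Sudijono, T., Dobriban, E., and Tchetgen
Tchetgen, E. (2026), `On the validity of Fisher randomization tests under the
weak null', arXiv:2611.24821.
\end{thebibliography}

\section*{Appendix}
Throughout, $L=\log(1/\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $g_i=g_i(\theta_0)$ and $U_n=n^{-1/2}\sum_ig_i$. First consider a
deterministic sequence of data sets for which
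\begin{equation}\label{eq:det}
U_n=O(1),\qquad S_n(\theta_0)\to S,\qquad\Pi_n\to\Pi,\qquad
\max_i|g_i|=o(n^{1/2}).
\end{equation}
Let $\theta=\theta_0+n^{-1/2}h$, so that $g_i(\theta)=g_i-n^{-1/2}h\circ c_i$.
Uniformly for $h$ and $\lambda$ in compact sets, a Taylor expansion gives
\[
2\sum_i\log\{1+n^{-1/2}\lambda^\top g_i(\theta)\}
=2\lambda^\top(U_n-\Pi h)-\lambda^\top S\lambda+o(1).
\]
The left side is concave in $\lambda$ and $S$ is positive definite. Hence it
has a bounded interior maximizer for large $n$, and by Lagrange duality the
maximum is $l_n(\theta)$. Thus, uniformly for bounded $h$,
\begin{equation}\label{eq:quad}
l_n(\theta_0+n^{-1/2}h)=(U_n-\Pi h)^\top S^{-1}(U_n-\Pi h)+o(1).
\end{equation}

In particular, $T_{nj}\le l_n(\theta_0)<K$ for some $K$ and all large $n$.
Suppose that $l_n(\theta)<K$, and write the corresponding weights as
$w_i=(1+d_i)/n$. Then $\sum_id_i=0$ and $\sum_i\{d_i-\log(1+d_i)\}<K/2$, so
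$\sum_id_i^2$ is bounded in terms of $K$. The constraint on the weights reads
\[
\diag\Big(\sum_iw_ic_i\Big)\,n^{1/2}(\theta-\theta_0)
=U_n+n^{-1/2}\sum_id_ig_i .
\]
By the Cauchy--Schwarz inequality, the right side is bounded and the diagonal
matrix tends to $\Pi$. The infimum defining $T_{nj}$ may therefore be
restricted to bounded $h$. Minimizing \eqref{eq:quad} subject to $J_jh=0$ gives
$T_{nj}=f_j(U_n)^2+o(1)$.

Under Conditions~\ref{c:mom} and~\ref{c:cov}, Lyapunov's theorem gives
$U_n\to Z$ in distribution. The other statements in \eqref{eq:det} hold in
probability by the Chebyshev and Markov inequalities. Hence
$T_{nj}=f_j(U_n)^2+o_P(1)$ for each $j$, which proves the first assertion.

We also have $\widehat\theta-\theta_0=n^{-1/2}\Pi_n^{-1}U_n=o_P(1)$. Therefore
$S_n(\widehat\theta)\to S$ in probability and
$n^{-1}\sum_i|g_i(\widehat\theta)|^4=O_P(1)$. It follows that the conditional
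law of the AMC reference vector converges weakly, in probability, to the law of
$(f_j(Y)^2)_{j\le m}$. For NB, the resampled estimating functions at
$\widehat\theta$ are conditionally i.i.d., with mean zero, covariance
$S_n(\widehat\theta)$ and fourth moment $O_P(1)$. The preceding argument
applies conditionally, with $V$ replaced by $S$, and gives the same limit.

A nonnegative function of a standard Gaussian vector that is homogeneous of
degree one equals the length of the vector times an independent factor. It has
no positive atoms, and it has a positive density on $(0,\infty)$ if it is
almost surely positive. Apply this to $Q_k(Z)$ and to $F_\omega(Y)$. The
cutoffs converge to $t_\omega(\alpha)>0$, and Slutsky's theorem completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $x,y\in\R^p$ and $i+i'\le k+1$. At most $i-1$ indices have
$f_j(x)>Q_i(x)$, and at most $i'-1$ have $f_j(y)>Q_{i'}(y)$. These are at most
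$k-1$ indices in total. Applying convexity to all the others gives
\begin{equation}\label{eq:weyl}
Q_k\big((x+y)/2\big)\le\{Q_i(x)+Q_{i'}(y)\}/2 .
\end{equation}
If $I$ has distribution $\omega$, then \eqref{eq:weights} says that
$P(I\le s)\ge P(k+1-I\le s)$ for all $s$. The quantile coupling therefore gives
$I$ and $I'$, each with distribution $\omega$, such that $I+I'\le k+1$. Taking
expectations in \eqref{eq:weyl} yields
$Q_k((x+y)/2)\le\{F_\omega(x)+F_\omega(y)\}/2$.

The set $A=\{F_\omega\le t\}$ is closed and symmetric. For each $w$, we have
shown that $\frac12(A-w)+\frac12(A+w)\subseteq\{Q_k\le t\}$. The law of $Z$ is
log-concave \citep{Pre73} and symmetric, so
\[
P\{Q_k(Z)\le t\}\ge\{P(Z\in A-w)P(Z\in A+w)\}^{1/2}=P(Z+w\in A).
\]
Integrate over the distribution of $W$.
\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\R^p$, and let $D(X)$ be the
relative entropy of the law of $X$ with respect to $\gamma$. Applying the data
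processing inequality to the indicator of a Borel set $H$ gives
\begin{equation}\label{eq:ent}
P(X\in H)\log\{1/\gamma(H)\}\le D(X)+\log2,
\end{equation}
and the term $\log2$ may be omitted if $P(X\in H)=1$.

\begin{lemma}\label{lem:drift}
Let $H_1,\dots,H_d$ be Borel sets with $\gamma(H_i)>0$. On one probability
space there are random vectors $B\sim\gamma$ and $u_1,\dots,u_d$ with
$B+u_i\in H_i$ almost surely. Moreover, there are elements $h_1,\dots,h_d$ of a
Hilbert space such that $\|h_i\|^2=\log\{1/\gamma(H_i)\}$ and
\[
D\Big(B+\sum_i\sigma_iu_i\Big)\le\Big\|\sum_i\sigma_ih_i\Big\|^2
\qquad\text{for all }\sigma\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\R^p$. For
progressively measurable processes $h$, put
$\|h\|^2=\frac12E\int_0^1|h(s)|^2ds$. We use two facts from \citet{Fol85}; see
also \citet{Leh13}. First, $D(B_1+\int_0^1h(s)\,ds)\le\|h\|^2$. Second, let
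$\psi(s,x)=P(x+B_{1-s}\in H)$ with $\gamma(H)>0$. Brownian motion conditioned
to end in $H$ is a weak solution of
\[
dR_s=dB_s+\nabla\log\psi(s,R_s)\,ds,\qquad R_0=0,
\]
and its drift has squared norm $\log\{1/\gamma(H)\}$.

The function $\psi$ is smooth and positive on $[0,1)\times\R^p$. Pathwise
uniqueness therefore holds on $[0,1)$, and on $[0,1]$ by continuity. By the
Yamada--Watanabe theorem the solution is strong. We can thus solve the
equations for $H_1,\dots,H_d$ with the same Brownian motion. Let $h_i$ be the
drifts, and put $B=B_1$ and $u_i=\int_0^1h_i(s)\,ds$. The first fact, applied
to $\sum_i\sigma_ih_i$, gives the entropy bound.
\end{proof}

The next two lemmas concern an arbitrary centered Gaussian vector $G$. Writing
$G$ as a linear image of a standard Gaussian vector and taking preimages of all
sets, we may assume in their proofs that $G\sim\gamma$.

\begin{lemma}\label{lem:many}
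Let $K_1,\dots,K_{8v}$ be closed convex sets with $P(G\notin K_i)\ge a>0$. The
probability that $G$ lies outside at least $v$ of them is at least
$2^{-7}a^{56v}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:drift} to the complements of the $K_i$. Let
$X_\sigma=B+\sum_i\sigma_iu_i$, where $\sigma$ is uniform on $\{-1,1\}^{8v}$
and independent of everything else. Fix $i$ and a sign vector $\sigma$ with
$\sigma_i=1$, and let $\sigma'$ be obtained by reversing all the other signs.
The midpoint of $X_\sigma$ and $X_{\sigma'}$ is $B+u_i\notin K_i$. By
convexity, at least one of the two points is outside $K_i$. Hence
$P(X_\sigma\notin K_i)\ge1/4$.

Let $\nu$ be the number of sets that do not contain $X_\sigma$. Then
$E\nu\ge2v$ and $\nu\le v+7v\,1(\nu\ge v)$, so $P(\nu\ge v)\ge1/7$. Convexity
of relative entropy and orthogonality of the signs give
\[
D(X_\sigma)\le E_\sigma\Big\|\sum_i\sigma_ih_i\Big\|^2
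=\sum_i\|h_i\|^2\le8v\log(1/a).
\]
Now apply \eqref{eq:ent} to the set of points outside at least $v$ of the
$K_i$.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $L\ge1$, and let $H$, $M$ and $H'$ be Borel sets with
$P(G\in H)\ge e^{-L}$ and $P(G\in M)\ge1/2$. Suppose that $x+(x-y)/L\in H'$ for
all $x\in H$ and $y\in M$. Then $P(G\in H')\ge e^{-8}P(G\in H)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:drift} to $H$ and $M$, and put $\eta=1/L$. The vector
\[
B+(1+\eta)u_1-\eta u_2=(1+\eta)(B+u_1)-\eta(B+u_2)
\]
lies in $H'$ almost surely. Both $\|h_1\|$ and $\|h_2\|$ are at most $L^{1/2}$.
By \eqref{eq:ent} without the term $\log2$,
\[
\log\{1/\gamma(H')\}\le\|h_1+\eta(h_1-h_2)\|^2
\le(\|h_1\|+2L^{-1/2})^2\le\log\{1/\gamma(H)\}+8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Put $Y=Z+W$, $\kappa=2v-1-k$ and $\delta'=\min\{\delta,1/(56v)\}$. The sets
$K_j=\{f_j\le t\}$ are closed and convex, and they are nonempty by
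\eqref{eq:hyp}. Let $K=\bigcap_jK_j$ and $\beta=P\{Q_k(Z)>t\}$. By enlarging
$C$, we may assume that $\beta\ge\alpha$ and that $L\ge L_0$, where $L_0\ge1$
depends only on $v$ and $\delta$.

Let $\Ell=\{\Var(W)^{1/2}x:|x|\le1\}$. This set is compact, convex and
symmetric. For a linear functional $\ell$, the maximum of $\ell$ over $\Ell$ is
the standard deviation of $\ell(W)$.

\emph{Step 1: even one exceedance is rare under $Y$.} Let
$a=2\alpha^{1/(56v)}$. Go through the indices in order, adding them to a group
$I$ until $P(Y\notin\bigcap_{j\in I}K_j)\ge a$, and then start a new group. By
\eqref{eq:hyp}, this probability is at most $a+\alpha^\delta$ for every group,
including a final incomplete one.

Suppose that $8v$ groups were completed. The groups are disjoint, so
Lemma~\ref{lem:many} would give $P\{Q_v(Y)>t\}\ge2^{-7}a^{56v}>\alpha$,
contrary to \eqref{eq:hyp}. There are thus at most $8v$ groups in all, and
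\begin{equation}\label{eq:rare}
P(Y\notin K)\le8v(a+\alpha^\delta)\le24v\,e^{-\delta'L}.
\end{equation}

\emph{Step 2: $Z$ usually lies well inside $K$.} Let $r=(\delta'L)^{1/2}$ and
$M=\{z:z+r\Ell\subseteq K\}$, which is closed. If $z\notin M$, then
$f_j(z+rh)>t$ for some $j$ and some $h\in\Ell$. Let $\ell$ be a subgradient of
$f_j$ at $z+rh$. Then $f_j(z+W)>t$ whenever $\ell(W)\ge r\ell(h)$. This event
has probability at least $\Pb(r)$, because $\ell(h)$ is at most the standard
deviation of $\ell(W)$. By independence and \eqref{eq:rare},
\[
P(Z\notin M)\le24v\,e^{-r^2}/\Pb(r)\le1/2,
\]
provided that $L_0$ is large enough.

\emph{Step 3: a fixed fraction of the exceedances have a margin.} Put
$\eta=1/L$ and $\varepsilon=\eta r=(\delta'/L)^{1/2}\le1$. Let $H=\{Q_k>t\}$,
and let $H'$ be the open set of points $z$ such that $z+\varepsilon\Ell$ is
disjoint from at least $k$ of the $K_j$. Take $x\in H$ and $y\in M$, and put
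$z=x+\eta(x-y)$. For every $h\in\Ell$,
\[
x=\frac1{1+\eta}(z+\varepsilon h)+\frac\eta{1+\eta}(y-rh),
\]
and $y-rh\in K$. Thus $x\notin K_j$ implies $z+\varepsilon h\notin K_j$. It
follows that $z\in H'$, and Lemma~\ref{lem:extra} gives
\begin{equation}\label{eq:margin}
P(Z\in H')\ge e^{-8}\beta .
\end{equation}

\emph{Step 4: enough exceedances survive the addition of $W$.} Fix $z\in H'$,
and relabel so that $z+\varepsilon\Ell$ is disjoint from $K_1,\dots,K_k$.
Strict separation gives linear functionals $\ell_j$ with
\[
\ell_j(z)-\varepsilon s_j>\sup_{x\in K_j}\ell_j(x)\qquad(j\le k),
\]
where $s_j$ is the standard deviation of $\ell_j(W)$. Put $G_j=\ell_j(W)/s_j$,
with $G_j=0$ if $s_j=0$. Then $z+W\notin K_j$ whenever $G_j\ge-\varepsilon$.

The inequality of \citet{Sid67} states that, for a centered Gaussian vector,
the probability of a symmetric rectangle is at least the product of its
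marginal probabilities. Hence the event
$\{|G_j|\le\varepsilon\text{ for all }j\le\kappa\}$ has probability at least
$(\varepsilon/2)^\kappa$. This event is invariant under $W\mapsto-W$. There are
$k-\kappa=2(k-v)+1$ remaining indices, and for at least one of $W$ and $-W$, at
least $k-v+1$ of them have $G_j\ge0$. Since $\kappa+(k-v+1)=v$,
\[
P\{Q_v(z+W)>t\}\ge\tfrac12(\varepsilon/2)^\kappa\qquad(z\in H').
\]
Integrating over $Z$ and using \eqref{eq:margin}, we obtain
$\alpha\ge\frac12e^{-8}\beta(\varepsilon/2)^\kappa$. That is,
$\beta\le2e^8(4L/\delta')^{\kappa/2}\alpha$.
\end{proof}

We prove Theorem~\ref{thm:valid} next, since it is used for
Theorem~\ref{thm:sharp}.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Statement (a) implies (b) by Theorems~\ref{thm:limit} and~\ref{thm:exact}, and
(b) clearly implies (c). Suppose that (a) fails, so that
$\Omega_s+\Omega_{k-s}<1$ for some $1\le s\le k-1$. In \eqref{eq:controlY},
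take $W_j=\varepsilon\zeta$ for $j\le s$ and $W_j=-\varepsilon\zeta$ for $j>s$,
where $\zeta$ is standard normal. Let $F$ be the weighted average of the
ordered values.

The variable $\zeta'=\zeta\operatorname{sign}(\xi)$ is standard normal and
independent of $|\xi|$. On the event $|\xi|>\varepsilon|\zeta|$ we have
$F=|\xi|+\varepsilon R$, where
\[
R=|\zeta'|\big\{(2\Omega_s-1)1(\zeta'>0)+(2\Omega_{k-s}-1)1(\zeta'<0)\big\}.
\]
Here $|R|\le|\zeta|$ and $E(R)=(\Omega_s+\Omega_{k-s}-1)E|\zeta|<0$.

Define $t_0>0$ by $2\Pb(t_0)=\alpha$. When $\varepsilon|\zeta|<t_0/2$, each of
the events $\{F>t_0\}$ and $\{|\xi|+\varepsilon R>t_0\}$ forces
$|\xi|>\varepsilon|\zeta|$, so the two coincide. As $\varepsilon\downarrow0$,
\[
P(F>t_0)=E\{2\Pb(t_0-\varepsilon R)\}+o(\varepsilon)
=\alpha+2\Phi'(t_0)E(R)\,\varepsilon+o(\varepsilon).
\]
This is less than $\alpha$ for small $\varepsilon$. The $(1-\alpha)$ quantile
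of $F$ is then below $t_0$, and the limit in \eqref{eq:control} exceeds
$\alpha$. The strict inequality persists when $\Gamma$ is replaced by
$\Gamma+\eta I$ with small $\eta>0$. Hence (c) fails.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $G_1,\dots,G_v$ be jointly Gaussian with standard normal marginals. If
$t\ge0$, $P(\min_j|G_j|>t)\le\alpha$ and $L\ge2v+4$, then $t^2\ge L/(8v^3)$.
\end{lemma}

\begin{proof}
Write $G_j=a_j^\top B$, with $B$ standard normal in $\R^v$. A union bound gives
$P\{\min_j|G_j|>1/(2v)\}\ge1/2$. Put $s=\max(1,2vt)$. Then $sB$ lies in
$\{x:\min_j|a_j^\top x|>t\}$ with probability at least $1/2$, and
$D(sB)\le vs^2/2$. By \eqref{eq:ent},
\[
L\le vs^2+2\log2\le v+4v^3t^2+2 ,
\]
which proves the claim.
\end{proof}

We shall also use the elementary bounds
\begin{equation}\label{eq:tails}
P(\chi^2_d>x)\le2^{d/2}e^{-x/4},\qquad\Pb(x+y)\le e^{-xy}\,\Pb(x)
\qquad(x,y\ge0).
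\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Taking $\Gamma=0$ in Section~\ref{sec:ill} shows that
$\Lambda_{v,k}(\alpha)\ge\alpha$. Part (a) and the strict inequality in (b) now
follow from Theorem~\ref{thm:valid}. Let $\kappa=2v-1-k\ge1$. Since
$\alpha\le\Lambda_{v,k}(\alpha)\le1$, it suffices to prove the two remaining
bounds for $\alpha$ below a threshold depending on $v$ and $q$.

\emph{Upper bound.} Let $t=t_v(\alpha)$. Each $f_j(Y)$ is the length of a
standard normal vector that is linear in $Y$, and so dominates the absolute
value of its first coordinate. Lemma~\ref{lem:cut} gives $t^2\ge L/(8v^3)$. By
\eqref{eq:tails},
\[
P\{f_j(Y)>t\}\le2^{q/2}\alpha^{1/(32v^3)}\le\alpha^{1/(64v^3)}
\]
for small $\alpha$. Apply Theorem~\ref{thm:log} with $\delta=1/(64v^3)$, and
then Theorem~\ref{thm:limit}.

\emph{Lower bound.} The lemma of \citet{Gal56} states that, for $s,\kappa\ge1$,
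there are $2s+\kappa-1$ unit vectors in $\R^\kappa$ such that every open
half-space bounded by a hyperplane through the origin contains at least $s$ of
them. For $\kappa=1$, these are $s$ copies each of $1$ and $-1$. Take
$s=k-v+1$, so that there are exactly $k$ vectors $a_1,\dots,a_k$. By
compactness of the unit sphere, there is $b>0$ such that, for every
$y\in\R^\kappa$, at least $s$ indices satisfy $a_j^\top y\le-b|y|$.

In \eqref{eq:controlY}, take $W_j=a_j^\top\zeta/2$ with $\zeta$ standard normal
in $\R^\kappa$. Let $t$ be the $(1-\alpha)$ quantile of the $v$th largest
value, and let $\beta=2\Pb(t)$ be the limit in \eqref{eq:control}. Suppose that
at least $v$ indices have $|\xi+W_j|>t$. Since $v+s=k+1$, one of these indices
also satisfies $\operatorname{sign}(\xi)\,a_j^\top\zeta\le-b|\zeta|$. For that
index,
\[
t<|\xi+W_j|\le\max\{|\xi|-b|\zeta|/2,\ |\zeta|/2\}.
\]
Consequently, for $t\ge1$, \eqref{eq:tails} gives
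\[
\alpha\le P(|\xi|>t+b|\zeta|/2)+P(|\zeta|>2t)
\le\beta\,E\big(e^{-tb|\zeta|/2}\big)+2^{\kappa/2}e^{-t^2}
\le C\beta t^{-\kappa}.
\]
The last step bounds the density of $\zeta$ by its maximum, and uses
$e^{-t^2}\le Ct^{-\kappa}\Pb(t)$. The variables $\xi+W_j$ have variance $5/4$,
so Lemma~\ref{lem:cut} gives $t^2\ge L/(8v^3)$ for small $\alpha$. Hence
$\beta\ge C^{-1}\alpha L^{\kappa/2}$ after adjusting $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Here $\Pi=I$ and $f_j(S^{1/2}x)=|a_j^\top x|$, where the $a_j$ are unit
vectors, no two of them parallel. Let $\widetilde Q(x)=Q_v(S^{1/2}x)$. Choose a
point $x_0$ of smallest norm $\rho$ in the nonempty closed set
$\{\widetilde Q\ge1\}$. By homogeneity, $\widetilde Q(x_0)=1$. Put
\[
V=\rho^{-2}S^{1/2}x_0x_0^\top S^{1/2},\qquad\Delta=S-V .
\]
Both matrices are positive semidefinite. With $t=t_v(\alpha)$, we have
$\beta:=P\{Q_v(Z)>t\}=2\Pb(\rho t)$.

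The set $\{\widetilde Q\ge1\}$ is a finite union of nonempty polyhedra
$\mathcal P=\{z:b_j^\top z\ge1\text{ for }j\in I\}$, where $|I|=v$ and
$b_j=\pm a_j$. Fix one of them, and let $x$ be its point of smallest norm, so
that $|x|\ge\rho$. The Karush--Kuhn--Tucker conditions give
$x=\sum_{j\in I'}\lambda_jb_j$ for some $I'\subseteq I$, with $\lambda_j>0$ and
$b_j^\top x=1$ for $j\in I'$. If $I'=\{j\}$, then $x=b_j$ and $b_i^\top x<1$
for every other $i\in I$. This is impossible because $v\ge2$, so $|I'|\ge2$.

Let $y_j$ be the component of $b_j$ orthogonal to $x$. Then
$\sum_{j\in I'}\lambda_jy_j=0$, and $y_{j_0}\ne0$ for some $j_0\in I'$. With
$\tau=\lambda_{j_0}/\sum_{j\in I'}\lambda_j$, it follows that
\[
\max_{j\in I'}(-y_j^\top z)\ge\tau|y_{j_0}^\top z|\qquad\text{for all }z.
\]
For $j\in I'$ we have $b_j^\top z=x^\top z/|x|^2+y_j^\top z$. Thus
$z\in t\mathcal P$ implies $x^\top z/|x|\ge\rho(t+\tau|y_{j_0}^\top z|)$. If
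$B\sim\gamma$, then $x^\top B$ and $y_{j_0}^\top B$ are independent, and
\eqref{eq:tails} gives
\[
\gamma(t\mathcal P)\le\Pb(\rho t)\,
E\exp\big(-\rho^2t\tau|y_{j_0}^\top B|\big)\le C\,\Pb(\rho t)/t .
\]
Summing over the polyhedra shows that $\alpha\le C\beta/t$, with $C$ free of
$\alpha$. By Lemma~\ref{lem:cut}, $\beta\ge b\alpha L^{1/2}$ for some $b>0$ and
all small $\alpha$. Since $\beta$ is positive and increasing in $\alpha$, this
extends to all $\alpha\le1/2$ after decreasing $b$.

It remains to construct the models. Let $\mu_i\sim N(0,\Delta)$ and
$e_i\sim N(0,V)$ all be independent, so that the $X_i=\mu_i+e_i$ are i.i.d.\
$N(0,S)$. By assumption,
\[
E\{\min(1,|\widehat t_n-t|)\mid\mu_1,\dots,\mu_n\}\to0
\]
in probability. The empirical covariance matrix of the $\mu_i$ converges in
probability to $\Delta$, and their empirical fourth moment converges to a
finite limit. For each $n$ we can therefore fix a realization of
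$(\mu_1,\dots,\mu_n)$ so that all three convergences hold along the chosen
sequence. The resulting fixed effects models satisfy Conditions~\ref{c:mom}
and~\ref{c:cov} with $\theta_0=n^{-1}\sum_i\mu_i$, and under them
$\widehat t_n\to t$ in probability. Theorem~\ref{thm:limit} and Slutsky's
theorem give $P(N_n\ge v)\to\beta$.
\end{proof}

\end{document}
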